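\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

\title{The Rank of $n\times n$ Matrix Multiplication is at Least $4n^2-o(n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

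\begin{abstract}
Over any field we prove the lower bound $4n^2-o(n^2)$ for the rank of $n\times n$ matrix multiplication. For large $n$ this improves the bounds of Landsberg \cite{L} and of Massarenti and Raviolo \cite{MR}, which have leading term $3n^2$. More generally, the product of an $n\times l$ matrix by an $l\times m$ matrix has rank at least $(\sqrt n+\sqrt l)^2m-o(N^2)$, where $N=\max\{n,l,m\}$. The error terms are not explicit.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}
How many multiplications are needed to compute a product of two matrices is a central question of algebraic complexity theory. Let $\K$ be a field and consider the bilinear map
\[
M_{n,l,m}:\Mat_{n\times l}(\K)\times\Mat_{l\times m}(\K)\to\Mat_{n\times m}(\K),\qquad (X,Y)\mapsto XY.
\]
Its \textit{rank} $\rk(M_{n,l,m})$ is the least $r$ for which there are linear forms $\mathbf a_i,\mathbf b_i$ and matrices $\mathbf c_i$ satisfying
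\begin{equation}\label{dec}
XY=\sum_{i=1}^r\mathbf a_i(X)\,\mathbf b_i(Y)\,\mathbf c_i
\end{equation}
for all $X$ and $Y$. The rank does not change when $n,l,m$ are permuted.

For square matrices, \textit{V. Strassen} discovered that fewer than $n^3$ terms suffice \cite{S}, and later proved that $\frac32n^2$ are necessary \cite{S1}. \textit{M. Bl\"aser} raised the lower bound to $\frac52n^2-3n$ \cite{B}. Over $\mathbb C$, \textit{J.M. Landsberg} \cite{L} reached $3n^2-o(n^2)$ by combining the substitution method with the Koszul flattenings of \cite{LO}. \textit{A. Massarenti} and \textit{E. Raviolo} \cite{MR} sharpened his error term, obtaining for each fixed $p\geq1$ and large $n$
\begin{equation}\label{old}
\rk(M_{n,n,m})\geq\Big(1+\frac p{p+1}\Big)nm+n^2-\Big(2\binom{2p}{p+1}-\binom{2p-2}{p-1}+2\Big)n.
\end{equation}
(The term of order $n^{3/2}$ in the journal version of \cite{MR} came from an error, as explained in \cite[Section 1]{L}.) Recently \textit{B. Lovitz} asked for explicit $d\times d\times d$ tensors of any kind whose rank exceeds $3d$ \cite[Section 1.2]{Lo}.

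We show that matrix multiplication is such a tensor.

\begin{Theorem}\label{main}
Let $\K$ be any field and let $\varepsilon_0>0$. If $N=\max\{n,l,m\}$ is large enough, then
\begin{equation}\label{rect}
\rk(M_{n,l,m})\geq(\sqrt n+\sqrt l)^2\,m-\varepsilon_0N^2.
\end{equation}
In particular,
\begin{equation}\label{square}
\rk(M_{n,n,n})\geq4n^2-o(n^2).
\end{equation}
\end{Theorem}

For instance, suppose that $m/n$ tends to a constant $c>0$. The coefficient of $n^2$ in (\ref{old}) is at most $1+2c$. Applying (\ref{rect}) to $M_{n,m,n}$ if $c\leq1$, and to $M_{n,n,m}$ if $c\geq1$, we get the coefficients $(1+\sqrt c)^2$ and $4c$ respectively. So the leading term increases for every $c$.

The idea of the proof is as follows. We regard (\ref{dec}) as a computation in the commutative algebra $E=\K^r$, and take the Koszul complex over $E$ of a tuple of matrices of \emph{small} rank. A module of cycles of this complex has a density $\rho_\theta$ in each relative degree $\theta\in(0,1)$. The density is bounded by $r$ and can only grow when $\theta$ decreases. We lower $\theta$ from $1$ to $0$ and enlarge the module on the way. When a part of the second factor starts to carry syzygies, its boundaries contribute $1/\theta$ per dimension, and multiplying the syzygies by a matrix of full rank contributes a further $1/(1-\theta)$. For square matrices this gives the constant $4=\min(1/\theta+1/(1-\theta))$. The syzygies are taken modulo the cycles already chosen, and multiplying them requires many quadratic relations in $E$. The Key Lemma provides these relations.

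The use of Koszul complexes for this problem is due to \cite{LO}. \textit{Y. Shitov} \cite{Sh} and \textit{J. Yang} \cite{Y} studied formats with $l=2$ by multiplying, inside $E$, rank one matrices with the matrices that they annihilate. Our starting point is the same. We also use the substitution method \cite{B,L}, the tangent space argument of \textit{H. Flanders} \cite{F}, and the monotonicity of the biased measure of a down-set. Our admissible cocycles are modelled on the trivial Massey operations of \textit{E.S. Golod} \cite{G}.

Section \ref{pre} sets up the asymptotic language and normalizes the decomposition. Section \ref{kos} deals with Koszul complexes and their densities. In Section \ref{kl} we prove the Key Lemma and deduce Theorem \ref{main}.

\section{Preliminaries and Notation}\label{pre}
The rank cannot increase under a field extension, so we take $\K$ uncountable and algebraically closed. We will prove the following statement.
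\begin{itemize}
\item[$(\ast)$] Fix positive integers $\alpha,\beta$. Suppose that for infinitely many $n$ we are given $m=O(n)$ and a decomposition (\ref{dec}) of $M_{\alpha n,\beta n,m}$ with $r=O(n^2)$ terms. Then, along any non-principal ultrafilter on the set of these $n$,
\[
\lim r/n^2\geq(\sqrt\alpha+\sqrt\beta)^2\lim m/n.
\]
\end{itemize}
Fix such data and such an ultrafilter. Spaces, maps, points and subfields depend on $n$. An assertion about them is meant to hold for a set of $n$ in the ultrafilter, and $\lim$, $o$, $O$ are taken along the ultrafilter. A \emph{constant} is independent of $n$, and tuples of matrices have constant length. For a vector space $V$ of dimension $O(n^2)$ we write
\[
|V|=\lim n^{-2}\dim V.
\]
We set $A=\Mat_{\alpha n\times\beta n}(\K)$. Viewing its elements as arrays of $n\times n$ blocks, we let $X_{ij}\in A$ have the identity in block $(i,j)$ and zero elsewhere. For a bilinear map $\mu$ we write $\mu(U,V)$ for the span of the values $\mu(u,v)$.

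\subsubsection*{Large cones and almost generic points}
A \emph{subfield} is a countable algebraically closed subfield of $\K$, and $F(v)$ is the smallest subfield containing $F$ and the coordinates of $v$. Let $V$ be a vector space defined over $F$. A point $v\in V$ is \emph{almost generic} over $F$ if $F(v)$ has transcendence degree $\dim V-o(n)$ over $F$. Additivity of the transcendence degree gives the following rules, for spaces defined over $F$.
\begin{itemize}
\item[-] A pair $(v,v')$ is almost generic over $F$ if and only if $v$ is almost generic over $F$ and $v'$ is almost generic over $F(v)$. Thus the latter condition is symmetric in $v$ and $v'$.
\item[-] Almost genericity is preserved by surjective linear maps defined over $F$, and by adjoining a constant number of elements to $F$.
\item[-] A subvariety defined over $F$ which contains an almost generic point has codimension $o(n)$.
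\end{itemize}
A \emph{large cone} in $V$ is a Zariski closed cone, possibly reducible, of dimension $\dim V-o(n)$.

\begin{Lemma}\label{cones}
\begin{enumerate}
\item The preimage of a large cone under a homogeneous polynomial map of positive degree is a large cone. Given countably many large cones in $V$, there is a large cone contained in each of them.
\item If $V$ is defined over $F$, every large cone in $V$ contains a point which is almost generic over $F$.
\item Let $f:V\to\mathbb R$ take finitely many values, with $\max|f|=O(n^2)$. Suppose that its superlevel sets are closed cones defined over $F$. Then the supremum
\[
f^*=\sup_{\cY}\ \lim n^{-2}\min_{\cY}f
\]
over all large cones is attained, and $\lim n^{-2}f(v)\leq f^*$ for every $v$ almost generic over $F$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Every irreducible component of a closed cone contains the origin. By the affine dimension theorem \cite[Proposition I.7.1]{H}, codimension is therefore subadditive on intersections of cones. The same theorem, applied to the graph of the map, gives the assertion on preimages. Given large cones $\cY_1,\cY_2,\dots$, let $j(n)\leq n$ be the largest $j$ with $\sum_{i\leq j}\codim\cY_i\leq n/j$. Then $j(n)\to\infty$, and $\bigcap_{i\leq j(n)}\cY_i$ is the cone required in (1).

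For (2), take a generic point of a component of maximal dimension, over a field of definition containing $F$. In (3) the supremum is attained by (1). The set $\{f\geq f(v)\}$ is defined over $F$ and contains $v$, so it is a large cone.
\end{proof}

\subsubsection*{Spaces of matrices of small rank}
Fix a constant $0<\varepsilon<1/(\alpha+\beta)$. Let $F_0$ be the subfield generated by the coefficients of the decomposition. For $1\leq i\leq\varepsilon n$ choose columns $P_i$ of length $\alpha n$ and rows $R_i$ of length $\beta n$, all of whose entries are algebraically independent over $F_0$. For a constant integer $a\geq0$ put
\[
n_a=\lfloor(1-2^{-a})\varepsilon n\rfloor,\qquad\tau_a=2^{-a-2}\varepsilon,\qquad
W_a=\sum_{i\leq n_a}\big(P_i\Mat_{1\times\beta n}+\Mat_{\alpha n\times1}R_i\big)\subseteq A.
\]
A subfield $F\supseteq F_0$ has \emph{level} $a$ if it contains the entries of $P_i,R_i$ for $i\leq n_a$, and the family $(P_i,R_i)_{i>n_a}$ is almost generic over $F$. Thus $F_0$ has level $0$. For $b\geq a$, adjoining the vectors with $i\leq n_b$ to a subfield of level $a$ gives a subfield of level $b$. We denote by $F^+$ the subfield obtained by adjoining all the $P_i,R_i$. The symmetry rule above gives the following.

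\begin{Remark}\label{level}
Let $F$ have level $a$ and let $V$ be defined over $F$. If $v\in V$ is almost generic over $F^+$, then $F(v)$ has level $a$.
\end{Remark}

\subsubsection*{Two lemmas on bilinear maps}
Let $\mu:A\times S\to Z$ be bilinear. Given $p_1,\dots,p_i\in\Mat_{\alpha n\times\nu}$ and $q_1,\dots,q_i\in\Mat_{\nu\times\beta n}$, where $i$ and $\nu$ may depend on $n$, define
\begin{equation}\label{gamma}
\Gamma_{p,q}:S^{i\times i}\to Z,\qquad(s_{cd})\mapsto\sum_{c,d}\mu(p_cq_d,s_{cd}).
\end{equation}
For indices $c,d$ and matrices $g,h$ of the same formats as $p_c,q_d$, let $\Gamma(t)$ be the map obtained by replacing $p_c$ with $p_c+tg$ and $q_d$ with $q_d+th$.

\begin{Lemma}\label{second}
Suppose that $\rank\Gamma(t)\leq\rank\Gamma_{p,q}+\varrho$ for general $t$. Then all $s$ in a subspace of codimension at most $\varrho$ of $\ker\Gamma_{p,q}$ satisfy
\[
\mu(gh,s_{cd})\in\sum_{j,j'}\mu(p_jq_{j'},S)+\sum_j\mu(gq_j,S)+\sum_j\mu(p_jh,S).
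\]
\end{Lemma}
\begin{proof}
Write $\Gamma(t)=\Gamma_0+t\Gamma_1+t^2\Gamma_2$, so that $\Gamma_2s=\mu(gh,s_{cd})$. Over $\K[t]$ the kernel of $\Gamma(t)$ is a direct summand. Hence its values at $t=0$ form a subspace of codimension at most $\varrho$ of $\ker\Gamma_0$. If $s+ts'+t^2s''+\cdots$ lies in this kernel, the coefficient of $t^2$ gives $\Gamma_2s=-\Gamma_1s'-\Gamma_0s''$.
\end{proof}

\begin{Lemma}\label{dense}
Let $\mu:A\times S\to Z$ be defined over a subfield $F$ of level $a$. Then
\[
S'=\{s\in S:\mu(A,s)\subseteq\mu(W_{a+1},S)\}
\]
has codimension at most $\dim Z/(\tau_an)^2$ in $S$. In particular, if $U\subseteq A$ is a subspace defined over $F$ with $|A/U|<\tau_a^2$, then $U+W_{a+1}=A$.
\end{Lemma}
\begin{proof}
Choose a transcendence basis over $F$ among the entries of the $P_j,R_j$ with $n_a<j\leq n_{a+1}$. It omits $o(n)$ entries. After discarding the corresponding indices, we are left with $i\geq\tau_an$ columns and rows whose entries are algebraically independent over $F$. Use them as $p,q$, with $\nu=1$.

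The rank of $\Gamma_{p,q}$ is maximal among all choices of $p,q$, so Lemma \ref{second} applies with $\varrho=0$ for all $c,d,g,h$. The products $gh$ span $A$. Hence $\ker\Gamma_{p,q}\subseteq(S')^{i\times i}$, and $i^2\codim S'\leq\dim Z$. For the last assertion take $S=\K$ and $Z=A/U$.
\end{proof}

\subsubsection*{The algebra of a decomposition}
In the next lemma, and from then on, a product of elements of $A$ or $B$ means the product of their images in $E$. Products of the rectangular matrices $p,q,g,h$ remain ordinary matrix products.

\begin{Lemma}\label{norm}
There are an algebra $E=\K^{r'}$ with coordinatewise product and $r'\leq r$, a space $G$ with $(1-(\alpha+\beta)\varepsilon)nm\leq\dim G\leq nm$, and linear maps
\[
A\to E,\qquad B:=G^\beta\to E,\qquad\pi:E\to G^\alpha
\]
with the following properties. The first map is defined over every subfield of level at least $1$, and the others over $F_0^+$.
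\begin{enumerate}
\item For $Y=(Y_1,\dots,Y_\beta)\in B$ and every $a$ we have $\pi(W_aY)=0$. Moreover $\pi(X_{ij}Y)$ has $Y_j$ in position $i$ and zero elsewhere.
\item If $a\geq2$ and $w\in W_a$ is almost generic over $F_0^+$, then the image of $w$ in $E$ has $o(n^2)$ zero coordinates.
\end{enumerate}
\end{Lemma}
\begin{proof}
Apply Lemma \ref{cones}(3) to $f(X)=\#\{i:\mathbf a_i(X)=0\}$. Take a component of maximal dimension of an optimal cone, and let $I$ index the forms $\mathbf a_i$ vanishing on it. Then $A_0=\bigcap_{i\in I}\ker\mathbf a_i$ has codimension $o(n)$. Furthermore, at most $\#I+o(n^2)$ forms vanish on any subspace of codimension $o(n)$.

By Lemma \ref{dense} we have $A_0+W_1=A$. So there is a projection $\mathrm{pr}:A\to A_0$ with kernel in $W_1$, defined over the smallest subfield $F_1$ of level $1$. Let $E$ have one coordinate for each $i\notin I$, and map $X$ to $(\mathbf a_i(\mathrm{pr}\,X))_{i\notin I}$.

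Cut all the $P_i$ and $R_i$ into blocks of length $n$. Let $\Sigma'\subseteq\K^n$ be the span of the blocks of the $P_i$. Choose a subspace $\Sigma\subseteq\K^n$ of dimension at least $(1-(\alpha+\beta)\varepsilon)n$, annihilated by the blocks of the $R_i$, with $\Sigma\cap\Sigma'=0$. Choose a projection $\Pi:\K^n\to\Sigma$ vanishing on $\Sigma'$. Let $G$ be the space of $n\times m$ matrices with columns in $\Sigma$. Map $Y\in G^\beta$ to $(\mathbf b_i(Y))_{i\notin I}$, and define $\pi((t_i))$ by applying $\Pi$ to each block of $\sum t_i\mathbf c_i$. By (\ref{dec}), $\pi(XY)$ is obtained by applying $\Pi$ blockwise to the matrix product of $\mathrm{pr}\,X$ and $Y$. A matrix in $W_a$ contributes zero to this, and $X-\mathrm{pr}\,X\in W_1$. This proves (1).

For (2), let $I'$ be the set of zero coordinates of $w$, and let $A_1=\bigcap_{i\in I'}\ker(\mathbf a_i\circ\mathrm{pr})$. This space is defined over $F_1$ and contains $w$, so $A_1\cap W_a$ has codimension $o(n)$ in $W_a$. Choose $U\supseteq A_1$ over $F_1$ of codimension $\min\{n,\codim A_1\}$ in $A$. By Lemma \ref{dense} we have $U+W_a=A$, so this minimum is $o(n)$. Thus $A_0\cap A_1$ has codimension $o(n)$. The forms indexed by $I\cup I'$ vanish on it, whence $\#I'=o(n^2)$.
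\end{proof}

\section{Koszul complexes}\label{kos}
Let $\Lambda_k$ be the exterior algebra of $\K^k$, with basis $e_J$ for $J\subseteq\{1,\dots,k\}$ and contractions $\iota_1,\dots,\iota_k$. A tuple $w\in A^k$ defines the Koszul differential $\partial=\sum_jw_j\iota_j$ on $E\otimes\Lambda_k$. We use the same symbol for the induced map $B\otimes\Lambda_k\to E\otimes\Lambda_k$, and we apply $\pi$ coefficientwise.

Let $V$ be a graded space of dimension $O(n^2)$, supported in a constant finite set of degrees. The spaces $G,B,E$ are placed in degree $0$. For a graded subquotient $S=\bigoplus S_p$ of $V\otimes\Lambda_k$ and a constant $\theta\in(0,1)$, put
\[
\|S\|_\theta=\sum_p\theta^p(1-\theta)^{k-p}\,|S_p|.
\]
For example $\|G\otimes\Lambda_k\|_\theta=|G|$. When there are several exterior factors, $k$ is the total number of their variables.

Order the sets $J$ by the value of $\sum_{j\in J}2^j$. For a graded subspace $S$, let $\ini_JS$ be the space of the coefficients of $e_J$ in those elements of $S$ which involve no $e_{J'}$ with $J'>J$. These spaces are the successive quotients of a filtration of $S$, so
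\begin{equation}\label{lead}
\|S\|_\theta=\sum_J\theta^{\#J}(1-\theta)^{k-\#J}\,\|\ini_JS\|_\theta.
\end{equation}
The weights add up to $1$. When there are several exterior factors, we can apply this to any one of them, the others becoming part of the coefficients.

A \emph{module of cycles} is a graded subspace $M\subseteq E\otimes\Lambda_k$ which is killed by $\partial$ and stable under all $\iota_j$. Its \emph{density} is
\[
\rho_\theta(M)=\|M\|_\theta/(1-\theta).
\]

\begin{Lemma}\label{mono}
Suppose that $w_1$ has $o(n^2)$ zero coordinates in $E$, and let $M$ be a module of cycles. Then $\rho_\theta(M)$ is a non-increasing function of $\theta$, and $\rho_\theta(M)\leq|E|$.
\end{Lemma}
\begin{proof}
Projecting away the zero coordinates changes dimensions by $o(n^2)$, so we may assume that $w_1$ is invertible. Write a cycle as $e_1\wedge\zeta'+\zeta''$, with $\zeta',\zeta''$ free of $e_1$. Then $w_1\zeta'=-\partial\zeta''$. Hence taking $\zeta''$ identifies $M$ with a graded subspace $M''$ in the variables $e_2,\dots,e_k$, stable under contractions. By (\ref{lead}), $\rho_\theta(M)$ is the expected value of $|\ini_JM''|\leq|E|$, where each of $2,\dots,k$ belongs to $J$ independently with probability $\theta$. For $j\in J$, applying $\iota_j$ shows that $\ini_JM''\subseteq\ini_{J\setminus\{j\}}M''$. The expected value of a non-increasing function of $J$ is non-increasing in $\theta$.
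\end{proof}

\begin{Example}
For a subspace $G'\subseteq G$, the space $\cB(G')=\partial((G')^\beta\otimes\Lambda_k)$ is a module of cycles. If the entries of $w$ lie in some $W_a$, then $\pi(\cB(G'))=0$ by Lemma \ref{norm}. For a module of cycles $M$ put
\[
H(M)=\{\zeta\in B\otimes\Lambda_k:\partial\zeta\in M\},\qquad
h_\theta(M,G')=\big\|H(M)\big/\big(H(M)\cap((G')^\beta\otimes\Lambda_k)\big)\big\|_\theta.
\]
The number $h_\theta(M,G')$ does not increase when $M$ shrinks or $G'$ grows. The map $\partial$ induces an isomorphism of degree $-1$ from $(B\otimes\Lambda_k)/((G')^\beta\otimes\Lambda_k+H(M))$ onto $(M+\cB(G))/(M+\cB(G'))$. Therefore
\begin{equation}\label{bound}
\rho_\theta(M+\cB(G))-\rho_\theta(M+\cB(G'))=\frac{\beta\,|G/G'|-h_\theta(M,G')}{\theta}.
\end{equation}
\end{Example}

We now describe a source of cycles which are not killed by $\pi$. A \emph{complex} $L=(Q,D)$ consists of a constant finite dimensional graded space $Q$ with a homogeneous basis, and a matrix $D\in A\otimes\operatorname{End}(Q)$ of degree $-1$ such that $D^2=0$ over $E$. The elements of the dual basis of $Q^*$ are its \emph{coordinates}. An example is $K(w)=(\Lambda_k,\partial)$. Direct sums, shifts and tensor products are formed with the usual signs. Thus $K(v)\otimes K(w)=K(v,w)$, and reordering factors changes coordinates only by signs. Put
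\[
\cZ(L)=\ker(D:B\otimes Q\to E\otimes Q).
\]
A \emph{cocycle} of $L$ is a homogeneous row $\Xi\in A\otimes Q^*$ with $\Xi D=0$ over $E$. Up to sign, $\Xi\otimes\mathrm{id}$ commutes with the differentials and with the contractions. Hence
\[
M(\Xi,w)=(\Xi\otimes\mathrm{id})\big(\cZ(L\otimes K(w))\big)\subseteq E\otimes\Lambda_k
\]
is a module of cycles. Two cocycles give a cocycle $\Xi\oplus\Xi'$ of the direct sum of their suitably shifted complexes, and $M(\Xi\oplus\Xi',w)=M(\Xi,w)+M(\Xi',w)$.

We need three notions. Congruences of rows are meant entrywise.
\begin{itemize}
\item[-] An \emph{$a$-coboundary} is a row $\eta D\in E\otimes Q^*$ with $\eta\in W_a\otimes Q^*$. If the row is homogeneous, $\eta$ can be taken homogeneous.
\item[-] A coordinate $\varphi$ is \emph{$a$-liftable} if for every $u\in A$ there is a cocycle, of the same degree as $\varphi$, which is congruent to $u\varphi$ modulo $W_a$.
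\item[-] A cocycle $\Xi$ is \emph{$a$-admissible} if
$\{x\in A:x\Xi\text{ is an $a$-coboundary}\}+W_a=A$.
It is \emph{admissible} if for some $a\geq1$ it is $a$-admissible and is defined, together with its complex, over a subfield of level $a$.
\end{itemize}
Being an $a$-coboundary, $a$-liftable or $a$-admissible persists when $a$ increases.

\begin{Example}\label{cone}
Let $\Xi$ be a cocycle of $L=(Q,D)$, shifted so that $\Xi$ is supported on $Q_1$. Its \emph{mapping cone} is the complex on $Q\oplus\K z$, with $z$ in degree $0$, whose differential kills $z$ and sends $q\in Q$ to $Dq+\Xi(q)z$. Tensor it with $K(w)$. A cycle is then a pair formed by $\xi\in\cZ(L\otimes K(w))$ and $\zeta\in B\otimes\Lambda_k$ with $\Xi\xi+\partial\zeta=0$. So the $z$-components of the cycles form exactly $H(M(\Xi,w))$.

If $x\Xi=\eta D$, then $xz^*-\eta$ is a cocycle of the mapping cone. Hence $z^*$ is $a$-liftable whenever $\Xi$ is $a$-admissible.
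\end{Example}

\begin{Remark}\label{top}
Let $y\in A^\ell$ and $I=\{1,\dots,\ell\}$. For a row or a coordinate $\Xi$ of $L$, write $\Xi^\top=\Xi\otimes e_I^*$. If $\Xi$ is a cocycle of $L$, then $\Xi^\top$ is a cocycle of $L\otimes K(y)$. Moreover, composing $\Xi\otimes e^*_{I\setminus\{j\}}$ with the differential gives $\pm y_j\Xi^\top$. So if $\Xi$ has entries in $W_a$, each $y_j\Xi^\top$ is an $a$-coboundary.
\end{Remark}

\section{Key Lemma}\label{kl}
The Key Lemma says that, for any bilinear map on $A$ with a target of dimension $O(n^2)$, most products can be rewritten using only matrices of small rank. A constant number of first factors suffices, and they can be chosen in any prescribed large cone.

\begin{Lemma}\label{key}
Let $\mu:A\times A\to Z$ be defined over a subfield $F$ of level $a$, with $\dim Z=O(n^2)$, and let $\delta>0$ be a constant. There is a constant $\ell$ with the following property. For every large cone $\cY\subseteq W_{a+2}^\ell$ there are a point $y\in\cY$ and subspaces $U,V\subseteq A$, $Z'\subseteq Z$, all defined over a subfield $F'\supseteq F$ of level $a+2$, such that
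\[
\dim(A/U)=o(n),\qquad|A/V|\leq\delta,\qquad|Z'|\leq\delta,
\]
and
\[
\mu(U,V)\subseteq Z'+\sum_{j=1}^\ell\mu(y_j,W_{a+1}).
\]
\end{Lemma}
\begin{proof}
Let $C>0$ be a constant with $\dim Z\leq Cn^2$. Choose constant positive integers $s_0\geq C/\delta$, then $s\geq s_0+C/\tau_a^2$, and then $i$ with $sC/i^2\leq\delta$. Put $\Delta=n_{a+2}-n_{a+1}$ and $\nu=\lfloor\Delta/(2i)\rfloor$. Since $\lim\nu/n>0$, there is a constant $T$ with $T\nu\geq2\beta n$. Let $P$ be the matrix with columns $P_j$ and $R$ the matrix with rows $R_j$, for $n_{a+1}<j\leq n_{a+2}$.

Consider a parameter $\sigma$ consisting of matrices
\[
\sigma_1\in\Mat_{\Delta\times i\nu},\quad\sigma_2\in\Mat_{i\nu\times\Delta},\quad
g_{jk}\in\Mat_{\alpha n\times\nu},\quad h_{jk}\in\Mat_{\nu\times\beta n}\qquad(j\leq s,\ k\leq T).
\]
Cut $P\sigma_1$ into blocks $p_1,\dots,p_i$ of $\nu$ columns, and $\sigma_2R$ into blocks $q_1,\dots,q_i$ of $\nu$ rows. Let $y$ be the list of all the matrices
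\[
p_cq_d,\qquad g_{jk}q_d,\qquad p_ch_{jk}.
\]
It has length $\ell=i^2+2isT$, its entries lie in $W_{a+2}$, and it is a homogeneous quadratic function of $\sigma$. Put also $x_j=\sum_kg_{jk}h_{jk}\in A$.

Let $\widetilde F$ be obtained from $F$ by adjoining the $P_j,R_j$ with $j\leq n_{a+1}$. Form the maps (\ref{gamma}) for the restriction of $\mu$ to $A\times W_{a+1}$. Apply Lemma \ref{cones}(3) to the function $-\rank\Gamma_{p,q}$ on the space of all $(p,q)$. We get a real number $\kappa_0$ and a large cone $\cY_0$. On $\cY_0$ the rank is at most $(\kappa_0+o(1))n^2$, and at points almost generic over $\widetilde F$ it is at least $(\kappa_0-o(1))n^2$.

Fix distinct scalars $t_1,t_2,\ldots\in\K$. We impose two kinds of conditions on $\sigma$:
\begin{itemize}
\item[-] $y\in\cY$;
\item[-] for all $c,d,j,k$ and each $t\in\{t_1,t_2,\dots\}$, the point obtained from $(p,q)$ by adding $tg_{jk}$ to $p_c$ and $th_{jk}$ to $q_d$ lies in $\cY_0$.
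\end{itemize}
The points in the second condition depend linearly on $\sigma$. So by Lemma \ref{cones}, all the conditions hold for some $\sigma$ which is almost generic over $F^+$. By Remark \ref{level}, $F(\sigma)$ has level $a$. Hence $\widetilde F(\sigma)$ has level $a+1$ and $F'=\widetilde F(\sigma,P,R)$ has level $a+2$.

The matrices $\sigma_1$ and $\sigma_2$ have full rank, and so does the $T\nu\times\beta n$ matrix obtained by stacking $h_{j1},\dots,h_{jT}$, for each $j$. Indeed, in each case the rank drops in codimension at least $\min\{i\nu,\beta n\}$. Thus $(p,q)$ is the image of $(P,R)$ under a surjective linear map defined over $\widetilde F(\sigma)$, and is almost generic over $\widetilde F$. Likewise $(x_1,\dots,x_s)$ is the image of $(g_{jk})$ under a surjective linear map defined over $F((h_{jk}))$, and is almost generic in $A^s$ over $F$.

\smallskip
\emph{Step 1: replacing the $x_j$ by the $y_j$.}
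Let $\Gamma(t)$ be the family attached to $c,d,g_{jk},h_{jk}$, and let $r_0$ be its general rank. A nonzero minor of size $r_0$ has degree at most $2r_0$ in $t$. At each point it vanishes to order at least the drop in rank. So for every constant $b$, the rank drops by at most $2Cn^2/b$ at one of $t_1,\dots,t_b$. It follows that
\[
r_0\leq(\kappa_0+o(1))n^2\leq\rank\Gamma_{p,q}+o(n^2).
\]
Put $Z_0=\sum_{j=1}^\ell\mu(y_j,W_{a+1})$ and $S_j=\{u\in W_{a+1}:\mu(x_j,u)\in Z_0\}$. Apply Lemma \ref{second} to all $c,d,k$ and sum over $k$. We find that a subspace of codimension $o(n^2)$ of $\ker\Gamma_{p,q}$ lies in $S_j^{i\times i}$. Hence $|W_{a+1}/S_j|\leq C/i^2$. So there is a subspace $Z'$ over $F'$ with $|Z'|\leq\delta$ and
\begin{equation}\label{k1}
\sum_{j=1}^s\mu(x_j,W_{a+1})\subseteq Z'+Z_0.
\end{equation}

\emph{Step 2: lowering the second factor.}
Apply Lemma \ref{dense} over $F(\sigma)$ to the map $A\times\K^s\to Z$ sending $(u,\lambda)$ to $\mu(\sum\lambda_jx_j,u)$. The resulting subspace of $\K^s$ is defined over $F'$ and has dimension at least $s_0$. Choose $s_0$ independent vectors in it over $F'$, and let $x'_1,\dots,x'_{s_0}$ be the corresponding combinations of the $x_j$. Then
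\begin{equation}\label{k2}
Z_1:=\sum_{j=1}^{s_0}\mu(x'_j,A)\subseteq\sum_{j=1}^s\mu(x_j,W_{a+1}).
\end{equation}
Only a constant number of coefficients was used, so $x'$ is almost generic in $A^{s_0}$ over $F$.

\smallskip
\emph{Step 3: from the $x'_j$ to a subspace.}
The space $Z_1$ surjects onto the direct sum of the $s_0$ quotients $Z_1/\sum_{k\neq j}\mu(x'_k,A)$. So for some $j$ the subspace
\[
V=\Big\{u\in A:\mu(x'_j,u)\in\sum_{k\neq j}\mu(x'_k,A)\Big\}
\]
satisfies $|A/V|\leq C/s_0\leq\delta$.

For $\xi\in A^{s_0}$ let $\Theta(\xi):A^{s_0}\to Z$ send $(u_k)$ to $\sum\mu(\xi_k,u_k)$. Let $\mathcal X$ be the smallest subvariety defined over $F$ containing $x'$. It has codimension $o(n)$, and $\rank\Theta\leq\rank\Theta(x')$ on $\mathcal X$. Differentiating the minors of size $\rank\Theta(x')+1$, we see that for every $\xi$ in the Zariski tangent space $T_{x'}\mathcal X$, the map $\Theta(\xi)$ sends $\ker\Theta(x')$ into $\operatorname{im}\Theta(x')=Z_1$.

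Let $U\subseteq A$ be the intersection of $T_{x'}\mathcal X$ with the $j$-th factor. It has codimension $o(n)$ and is defined over $F'$. Each $u\in V$ is the $j$-th entry of an element of $\ker\Theta(x')$. Hence $\mu(U,V)\subseteq Z_1$, and we conclude by (\ref{k2}) and (\ref{k1}).
\end{proof}

For complexes, the Key Lemma takes the following form.

\begin{Lemma}\label{lift}
Let $L$ be a complex defined over a subfield $F$ of level $a\geq1$, and let $\Phi$ be a set of $a$-liftable coordinates. There is a constant $\ell$ such that every large cone in $W_{a+2}^\ell$ contains a point $y$, defined over a subfield $F'\supseteq F$ of level $a+2$, with the following properties.
\begin{enumerate}
\item There is a subspace $U\subseteq A$ of codimension $o(n)$ such that, if $x\in U$ and $F'(x)$ has level $a+2$, then for all $\varphi\in\Phi$ both coordinates $\varphi^\top\otimes e_\emptyset^*$ and $\varphi^\top\otimes e_{\{1\}}^*$ of $L\otimes K(y)\otimes K(x)$ are $(a+3)$-liftable.
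\item The complex $L\otimes K(y)$ has cocycles $\Xi_{\varphi,i,j}\equiv X_{ij}\varphi^\top$ modulo $W_{a+3}$, for $\varphi\in\Phi$, $i\leq\alpha$, $j\leq\beta$, such that $\Xi\oplus\bigoplus\Xi_{\varphi,i,j}$ is admissible for every $a$-admissible cocycle $\Xi$ which is defined over $F$ together with its complex.
\end{enumerate}
\end{Lemma}
\begin{proof}
For each $\varphi\in\Phi$ choose cocycles $\Xi^\varphi_u\equiv u\varphi$ modulo $W_a$, given by a linear function of $u\in A$ defined over $F$. Apply Lemma \ref{key} to
\[
\mu(x,u)=(x\,\Xi^\varphi_u)_{\varphi\in\Phi}\in(E\otimes Q^*)^\Phi,
\]
with $2\alpha\beta\delta<\tau_{a+3}^2$. Put $Z_0=\sum_j\mu(y_j,W_{a+1})$. For $u\in W_{a+1}$ the cocycle $\Xi_u^\varphi$ has entries in $W_{a+1}$. So by Remark \ref{top}, whenever $\mu(x,u)\in Z_0$, all the rows $x(\Xi^\varphi_u)^\top$ are $(a+1)$-coboundaries of $L\otimes K(y)$.

(1) The coordinate $\varphi^\top\otimes e^*_{\{1\}}$ is lifted by the cocycles $(\Xi_u^\varphi)^\top\otimes e^*_{\{1\}}$. For the other one, let $V_x=\{u\in V:\mu(x,u)\in Z_0\}$. This space is defined over $F'(x)$ and $|A/V_x|\leq2\delta$, so $V_x+W_{a+3}=A$ by Lemma \ref{dense}. For $u\in V_x$ write $x(\Xi_u^\varphi)^\top=\eta D'$, where $D'$ is the differential of $L\otimes K(y)$ and $\eta$ is homogeneous with entries in $W_{a+1}$. For a suitable sign,
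\[
(\Xi_u^\varphi)^\top\otimes e_\emptyset^*\pm\eta\otimes e_{\{1\}}^*
\]
is a cocycle, and it is congruent to $u\,\varphi^\top\otimes e^*_\emptyset$.

(2) By Lemma \ref{dense} there are $u_{ij}\in V$ with $u_{ij}\equiv X_{ij}$ modulo $W_{a+3}$, defined over a subfield $F''\supseteq F'$ of level $a+3$. Take $\Xi_{\varphi,i,j}=(\Xi^\varphi_{u_{ij}})^\top$. The space
\[
U_1=\{x\in U:\mu(x,u_{ij})\in Z_0\text{ for all }i,j\}
\]
satisfies $|A/U_1|\leq\alpha\beta\delta$. Let $U_0$ be the space of $x$ for which $x\Xi$ is an $a$-coboundary. Since $U_0+W_a=A$, the codimension of $(U_0\cap U_1)+W_a$ is at most that of $U_1$. Lemma \ref{dense} over $F''$ gives $(U_0\cap U_1)+W_{a+4}=A$. So the sum is $(a+4)$-admissible, and we raise the level of $F''$ to $a+4$.
\end{proof}

We say that a property holds for \emph{typical} $w$ if there is a subfield $F\supseteq F_0^+$ such that, for every sufficiently large constant $k$, the property holds at all points of some large cone in $W_k^k$ which are almost generic over $F$. By Lemma \ref{cones}, finitely many such properties can be satisfied by a single tuple $w$.

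The next result is the inductive step. It finds a subspace $G'$ which carries nearly all the syzygies relative to the old cycles, together with new cycles whose image under $\pi$ nearly fills $(G')^\alpha\otimes\Lambda_k$.

\begin{Proposition}\label{step}
Let $\Xi$ be an admissible cocycle, and let $\theta\in(0,1)$ and $\gamma>0$ be constants. There is an admissible cocycle $\Xi'$ such that, for typical $w$, we have $M(\Xi,w)\subseteq M(\Xi',w)$ and there is a subspace $G'\subseteq G$ with
\begin{gather}
h_\theta(M(\Xi,w),G')\leq\gamma,\label{s1}\\
\big\|\pi(M(\Xi',w))\cap((G')^\alpha\otimes\Lambda_k)\big\|_\theta\geq\alpha(|G'|-\gamma).\label{s2}
\end{gather}
\end{Proposition}
\begin{proof}
Let $\Xi$ be $a$-admissible and defined over $F$ of level $a$. Let $L$ be its mapping cone, as in Example \ref{cone}. We omit the subscript $\theta$. Fix $\lambda>0$ with $\lambda|G|\leq\gamma/2$.

\smallskip
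\emph{Step 1: a potential.}
For a tuple $w\in A^k$ and a subspace $G'\subseteq G$, let $\cZ(G';w)$ be the space of elements of $\cZ(L\otimes K(w))$ whose $z$-component lies in $(G')^\beta\otimes\Lambda_k$. Put
\[
\psi(w)=\max_{G'\subseteq G}\big(\|\cZ(G';w)\|-\lambda|G'|\big).
\]
This is the limit of $n^{-2}\widehat\psi(w)$, where $\widehat\psi$ is the same maximum formed with actual dimensions. Kernel dimensions are upper semicontinuous and Grassmannians are complete, so the superlevel sets of $\widehat\psi$ are closed and defined over $F^+$. The function $\widehat\psi$ is unchanged by permuting the entries of $w$, by multiplying an entry by a nonzero scalar, and by appending a zero entry.

A Koszul differential lowers the monomials $e_J$ in our order. Hence all the spaces $\ini_J\cZ(G';v,w)$, taken with respect to the variables of $w$, lie in $\cZ(G';v)$. By (\ref{lead}),
\begin{equation}\label{decr}
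\|\cZ(G';v,w)\|\leq\|\cZ(G';v)\|\qquad\text{and}\qquad\psi(v,w)\leq\psi(v).
\end{equation}
Let $\Psi_k\geq0$ be the number given by Lemma \ref{cones}(3) for $\widehat\psi$ on $W_k^k$. Thus $\psi(w)\leq\Psi_k$ for all $w\in W_k^k$ almost generic over $F^+$. Pulling back cones along $w\mapsto(w,0)$ shows that $\Psi_{k+1}\leq\Psi_k$. Put $\Psi=\inf_k\Psi_k$, and fix $k_0\geq a$ with
\[
\Psi_{k_0}\leq\Psi+\lambda\gamma/2.
\]

Call a tuple $y$ \emph{safe} if for every $k$ there is a large cone in $W_k^k$ on which $\psi(y,w)\geq\Psi$. The empty tuple is safe. We claim that, if $y$ is safe and $b,\ell$ are constants, then $(y,y')$ is safe for all $y'$ in some large cone of $W_b^\ell$.

Indeed, fix $k$ and embed $W_b^\ell\oplus W_k^k$ into some $W_{k'}^{k'}$ by appending zeros. As $y$ is safe, some superlevel set of $(y',w)\mapsto\widehat\psi(y,y',w)$ is a large cone on which $\psi(y,y',w)\geq\Psi$. Let $\cY_k$ be an irreducible component of it of maximal dimension. This component is stable under scaling $y'$ and $w$ separately, because the scaling group is connected. The $y'$ with $(y',0)\in\cY_k$ form a large cone. For each such $y'$, the fibre $\{w:(y',w)\in\cY_k\}$ is a nonempty closed cone, and it is large by the affine dimension theorem. Applying Lemma \ref{cones}(1) to all $k$ proves the claim.

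\smallskip
\emph{Step 2: construction of $\Xi'$.}
For $j=0,\dots,k_0$ we construct a tuple $v\in W_{k_0}^j$, almost generic over $F^+$, and a tuple $y$, with the following properties. Both are defined over a subfield containing $F$ of some level $b\geq k_0$. The tuple $(v,y)$ is safe. The $2^j$ coordinates
\[
\varphi_J=(z^*\otimes e_J^*)^\top,\qquad J\subseteq\{1,\dots,j\},
\]
of $L\otimes K(v)\otimes K(y)$ are $b$-liftable, where $\top$ refers to all of $y$.

For $j=0$ take both tuples empty, raise the level of $F$ to $k_0$, and use Example \ref{cone}. To pass from $j$ to $j+1$, apply Lemma \ref{lift} to this complex and the coordinates $\varphi_J$. By the claim we can choose the resulting tuple $y'$ so that $(v,y,y')$ is safe. Let $F'$ and $U$ be as in that lemma. By the claim and Lemma \ref{cones}, there is $v_{j+1}\in U\cap W_{k_0}$, almost generic in $W_{k_0}$ over $(F')^+$, such that $(v,y,y',v_{j+1})$ is safe. By Remark \ref{level} the subfield $F'(v_{j+1})$ has level $b+2$. So Lemma \ref{lift}(1) completes the step, with $(y,y')$ in place of $y$ and the level raised to $b+3$.

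When $j=k_0$, apply Lemma \ref{lift} once more, again preserving safety, and append the new tuple to $y$. Let $\Xi'$ be the admissible sum given by Lemma \ref{lift}(2). One summand is $\Xi$, so $M(\Xi,w)\subseteq M(\Xi',w)$. The other summands are cocycles of $L\otimes K(v)\otimes K(y)$ congruent to the rows $X_{ij}\varphi_J$ modulo $W_{b+3}$. From now on $\ell$ is the length of $y$. Note that $\psi(v)\leq\Psi_{k_0}$.

\smallskip
\emph{Step 3: the estimates.}
Let $k$ be so large that $\delta:=\Psi_k-\Psi$ satisfies $\delta\leq\gamma/2$ and $\delta\theta^{-\ell}\leq\lambda\gamma/2$. Let $w\in W_k^k$ be almost generic over $F^+$ and lie in the cone given by the safety of $(v,y)$. Then $\psi(w)\leq\Psi+\delta$, and there is $G'\subseteq G$ with
\begin{equation}\label{opt}
\|\cZ(G';v,y,w)\|-\lambda|G'|\geq\Psi.
\end{equation}
By (\ref{decr}) we have $\|\cZ(G';w)\|\geq\Psi$, while $\|\cZ(G;w)\|\leq\Psi+\delta+\lambda|G|$. By Example \ref{cone}, the difference $\|\cZ(G;w)\|-\|\cZ(G';w)\|$ equals $h_\theta(M(\Xi,w),G')$. This proves (\ref{s1}).

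Let $\cD\subseteq\cZ(G';v,w)$ be the space of the coefficients of the top monomial of $K(y)$ in the elements of $\cZ(G';v,y,w)$. Apply (\ref{lead}) to the variables of $y$. The space $\cD$ occurs with weight $\theta^\ell$. The other spaces lie in $\cZ(G';v,w)$, and $\|\cZ(G';v,w)\|\leq\Psi+\delta+\lambda|G'|$ by (\ref{decr}). So (\ref{opt}) gives
\begin{equation}\label{low}
\|\cD\|\geq\Psi+\lambda|G'|-\delta\theta^{-\ell}.
\end{equation}

The $z$-component of an element of $\cD$ lies in $(G')^\beta\otimes\Lambda_{k_0}\otimes\Lambda_k$. We regard it as a list of $\beta2^{k_0}$ elements of $G'\otimes\Lambda_k$. Let $S\subseteq G'\otimes\Lambda_k$ be the graded subspace spanned by the members of all these lists. Taking leading coefficients in the variables of $w$, we have $\ini_J\cD\subseteq\cZ(\ini_JS;v)$ for every $J$. Hence $\|\ini_J\cD\|\leq\psi(v)+\lambda|\ini_JS|$, and (\ref{lead}) yields
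\[
\|\cD\|\leq\psi(v)+\lambda\|S\|\leq\Psi+\lambda\gamma/2+\lambda\|S\|.
\]
Comparing with (\ref{low}), we get $\|S\|\geq|G'|-\gamma$.

Finally, apply to $\cZ(G';v,y,w)$ the cocycle congruent to $X_{ij}\varphi_J$, followed by $\pi$. By Lemma \ref{norm}(1), this places the member of the list indexed by $(j,J)$ in position $i$ of $G^\alpha\otimes\Lambda_k$, up to a sign on each homogeneous part. So $\pi(M(\Xi',w))\supseteq S^\alpha$, which proves (\ref{s2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first prove $(\ast)$. Fix a constant integer $T\geq(\sqrt\alpha+\sqrt\beta)^2$ and a constant $\gamma>0$. Put
\[
\kappa=\frac T{T+1}(\sqrt\alpha+\sqrt\beta)^2,\qquad\theta_j=1-\frac jT,\qquad\gamma'=(1+\alpha)T\gamma.
\]
Then $\kappa\leq T$. Since $\theta_{j-1}+(1-\theta_j)=1+1/T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac\beta{\theta_{j-1}}+\frac\alpha{1-\theta_j}\geq\kappa.
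\end{equation}
Let $\Xi_0$ be the zero cocycle of the zero complex, which is admissible. For $j=1,\dots,T-1$, let $\Xi_j$ be obtained from $\Xi_{j-1}$ by Proposition \ref{step} with $\theta=\theta_j$. Choose $k\geq2$ and a single $w\in W_k^k$, almost generic over $F_0^+$, for which all $T-1$ conclusions hold. Call the resulting subspaces $G'_1,\dots,G'_{T-1}$. By Lemma \ref{norm}(2), Lemma \ref{mono} applies to $w$.

Starting from $G_0=0$ and $M_0=0$, define
\[
G_j=G_{j-1}+G'_j,\qquad M_j=M_{j-1}+\Big(M(\Xi_j,w)\cap\pi^{-1}\big((G'_j)^\alpha\otimes\Lambda_k\big)\Big).
\]
Then $M_j\subseteq M(\Xi_j,w)$ is a module of cycles, and $\pi(M_j)\subseteq G_j^\alpha\otimes\Lambda_k$. We show by induction that, for $1\leq j\leq T-1$,
\begin{equation}\label{ind}
\rho_{\theta_j}(M_j+\cB(G))\geq\kappa|G_j|+\frac\beta{\theta_j}|G/G_j|-j\gamma'.
\end{equation}
Write $d_j=|G_j/G_{j-1}|$. We claim first that
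\begin{equation}\label{i1}
\rho_{\theta_j}(M_{j-1}+\cB(G_j))\geq\kappa|G_j|-\frac{\alpha d_j}{1-\theta_j}-(j-1)\gamma'.
\end{equation}
For $j=1$ the right hand side is $(\kappa-\alpha T)d_1\leq0$. For $j>1$, the induction hypothesis and (\ref{bound}) give
\[
\rho_{\theta_{j-1}}(M_{j-1}+\cB(G_j))\geq\kappa|G_{j-1}|+\frac{\beta d_j}{\theta_{j-1}}-(j-1)\gamma',
\]
and (\ref{i1}) follows from Lemma \ref{mono} and (\ref{cs}).

Next, (\ref{s1}) implies $h_{\theta_j}(M_{j-1},G_j)\leq\gamma$. So by (\ref{bound}),
\begin{equation}\label{i2}
\rho_{\theta_j}(M_{j-1}+\cB(G))-\rho_{\theta_j}(M_{j-1}+\cB(G_j))\geq\frac{\beta|G/G_j|-\gamma}{\theta_j}.
\end{equation}
Finally, $\pi$ induces a map from $M_j+\cB(G)$ to $(G_j/G_{j-1})^\alpha\otimes\Lambda_k$ which kills $M_{j-1}+\cB(G)$. Since $G'_j$ surjects onto $G_j/G_{j-1}$, inequality (\ref{s2}) bounds $\|\cdot\|_{\theta_j}$ of its cokernel by $\alpha\gamma$. Hence
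\begin{equation}\label{i3}
\rho_{\theta_j}(M_j+\cB(G))-\rho_{\theta_j}(M_{j-1}+\cB(G))\geq\frac{\alpha(d_j-\gamma)}{1-\theta_j}.
\end{equation}
Both $\theta_j$ and $1-\theta_j$ are at least $1/T$, so adding (\ref{i1}), (\ref{i2}) and (\ref{i3}) gives (\ref{ind}).

For $j=T-1$ we have $\beta/\theta_j=\beta T\geq\kappa$. By Lemma \ref{mono} and Lemma \ref{norm},
\[
\lim r/n^2\geq|E|\geq\kappa|G|-T\gamma'\geq\kappa\,(1-(\alpha+\beta)\varepsilon)\lim m/n-T\gamma'.
\]
Letting $\gamma\to0$, then $T\to\infty$ and $\varepsilon\to0$, we obtain $(\ast)$.

Now suppose that (\ref{rect}) fails for a sequence of formats $(n,l,m)$ with $N\to\infty$. Their ranks are at most $4N^2$. Fix an integer $d$ with $8/\sqrt d\leq\varepsilon_0/2$, and put
\[
s=\lfloor N/d\rfloor,\qquad\alpha=\lfloor n/s\rfloor,\qquad\beta=\lfloor l/s\rfloor.
\]
On a subsequence, $\alpha$ and $\beta$ are constant and $s$ is strictly increasing. We have $0\leq\sqrt n+\sqrt l-\sqrt{\alpha s}-\sqrt{\beta s}\leq2\sqrt s$, and therefore
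\[
(\sqrt n+\sqrt l)^2m\leq(\sqrt\alpha+\sqrt\beta)^2sm+8N^2/\sqrt d.
\]
Hence $\rk(M_{n,l,m})<(\sqrt\alpha+\sqrt\beta)^2sm-\varepsilon_0N^2/2$. If $\alpha$ or $\beta$ is zero, this contradicts the trivial bound $\rk(M_{n,l,m})\geq\max\{n,l\}\,m$. Otherwise we restrict the decompositions to $M_{\alpha s,\beta s,m}$, and contradict $(\ast)$ with $s$ in place of $n$. This proves (\ref{rect}), and (\ref{square}) is the case $n=l=m$.
\end{proof}

\begin{Remark}
The proof is by contradiction and gives no explicit value of $n$ from which (\ref{square}) overtakes (\ref{old}). Because of the error term, Theorem \ref{main} makes no claim of improving (\ref{old}) when $m/n$ tends to $0$ or to $\infty$. It also concerns rank only: the argument uses the exact identity (\ref{dec}) and gives no bound on border rank.
\end{Remark}

\begin{thebibliography}{999}
\bibitem[B]{B} \textsc{M. Bl\"aser}, \textit{A $\frac52n^2$-lower bound for the rank of $n\times n$-matrix multiplication over arbitrary fields}, 40th Annual Symposium on Foundations of Computer Science, IEEE, 1999, 45--50.
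\bibitem[F]{F} \textsc{H. Flanders}, \textit{On spaces of linear transformations with bounded rank}, J. London Math. Soc. 37 (1962), 10--16.
\bibitem[G]{G} \textsc{E.S. Golod}, \textit{On the homology of some local rings}, Soviet Math. Dokl. 3 (1962), 745--748.
\bibitem[H]{H} \textsc{R. Hartshorne}, \textit{Algebraic Geometry}, Graduate Texts in Mathematics 52, Springer, 1977.
\bibitem[L]{L} \textsc{J.M. Landsberg}, \textit{New lower bounds for the rank of matrix multiplication}, arXiv:1206.1530.
\bibitem[LO]{LO} \textsc{J.M. Landsberg, G. Ottaviani}, \textit{New lower bounds for the border rank of matrix multiplication}, Theory of Computing 11 (2015), 285--298.
\bibitem[Lo]{Lo} \textsc{B. Lovitz}, \textit{Explicit tensors beyond the linear flattening barrier}, arXiv:2610.08504.
\bibitem[MR]{MR} \textsc{A. Massarenti, E. Raviolo}, \textit{On the rank of $n\times n$ matrix multiplication}, arXiv:1211.6320.
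\bibitem[Sh]{Sh} \textsc{Y. Shitov}, \textit{Determining the tensor rank of $(2,2,M)$ matrix multiplication with GPT-5.6 Sol}, preprint, 2026. The proof is reproduced in \cite[Section 2]{Y}.
\bibitem[S]{S} \textsc{V. Strassen}, \textit{Gaussian elimination is not optimal}, Numer. Math. 13 (1969), 354--356.
\bibitem[S1]{S1} \textsc{V. Strassen}, \textit{Rank and optimal computation of generic tensors}, Linear Algebra Appl. 52/53 (1983), 645--685.
\bibitem[Y]{Y} \textsc{J. Yang}, \textit{New lower bounds on tensor rank of $(n,2,m)$ matrix multiplication with GPT-6}, arXiv:2609.14393.
\end{thebibliography}
\end{document}
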